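\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qid}{Q_{\mathrm{id}}}
\newcommand{\Qsb}{Q_{\mathrm{sb}}}
\newcommand{\Qdc}{Q_{\mathrm{dc}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Maximum Likelihood Role Extraction with a Fixed Number of Roles: Approximation Schemes and Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of fitting a fixed number $q\ge2$ of roles to an arbitrary unweighted directed graph with $n$ nodes. Clustering the nodes by neighborhood pattern similarity and then applying a low-rank correction gives a randomized near-linear time approximation scheme, both for the distance to the nearest ideal graph and for the negative log-likelihood of the stochastic block model. A simpler variant does the same for the degree-corrected Poisson model. For the two likelihoods we determine the best approximation ratio attainable in polynomial time, assuming the randomized exponential time hypothesis. It is $1+\Theta(1/\log\log n)$ for the stochastic block model and $1+\Theta(\log\log\log n/\log\log n)$ for the degree-corrected model. The upper bounds are unconditional and are attained in almost linear time.
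\end{abstract}

\section{Introduction}

A directed network is often summarized by sorting its nodes into a few roles and recording how the roles are connected. Communities, bipartite structures and cycles of groups are all summaries of this kind. The task of finding the best one is called role extraction, or block modeling.

Direct approaches to this task minimize a cost function over the assignments of nodes to roles. The classical cost is the number of edges that must be added or removed to obtain an ideal graph, in which nodes with the same role have the same parents and children \cite{DBF}. The usual statistical costs are the negative log-likelihoods of the stochastic block model \cite{HLL,BC} and of its degree-corrected version \cite{KN,ZYM}. In practice all three are minimized by heuristics. Indirect approaches instead cluster a matrix of node similarities, such as the neighborhood pattern similarity of Browet and Van Dooren \cite{BVD}. They are fast, but they do not optimize the fit.

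Marchand, Gallivan, Huang and Van Dooren \cite{MGHV} proved that a low-rank factor of this similarity matrix reveals the roles of an ideal graph with a minimal role matrix, and they studied small perturbations. For a general graph, they singled out as the key question how to pass from the similarity matrix to a nearby ideal graph. Barbarino, Noferini and Van Dooren \cite{BNV} then proved asymptotically correct recovery in a class of stochastic block models. Much more is known about graphs drawn from such models, including guarantees for likelihood-based algorithms; see \cite{Abbe,LWY}. These results do not say how well the best fit can be computed when the graph is arbitrary.

For arbitrary inputs, clustering the rows and columns approximates squared-error costs within a constant factor \cite{ADK,RGB}. Approximation schemes for the number of edge changes are known when the roles are required to be communities \cite{GG,KS}, and when rows and columns may be labeled independently \cite{Ban,Fomin}. Likelihoods are harder to treat, because one misplaced edge can cost as much as order $\log n$. The factors in \cite{JSB} for co-clustering with Bregman divergences depend on bounds for the curvature of the loss, which is unbounded here. The results of \cite{CM,CLM} on entropy costs concern the clustering of vectors. To our knowledge, no approximation scheme was known for either likelihood on arbitrary graphs, even with two roles.

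In this paper, we show that for fixed $q$ and $\eps$ each of the three costs can be minimized within a factor $1+\eps$, on every unweighted directed graph, by a randomized algorithm in near-linear time (Corollary~\ref{cor:id} and Theorems~\ref{th:sb} and~\ref{th:dc}). The first of these results gives a worst-case answer to the question of \cite{MGHV}. If $\eps$ is allowed to decrease with the number $n$ of nodes, almost linear time suffices for the ratios
\[
1+O\Big(\frac1{\log\log n}\Big)\qquad\text{and}\qquad 1+O\Big(\frac{\log\log\log n}{\log\log n}\Big)
\]
in the stochastic block model and the degree-corrected model, respectively. We prove that, for every fixed $q\ge2$, no polynomial time algorithm improves the order of either error term unless the randomized exponential time hypothesis fails (Theorem~\ref{th:hard}). The constants in our running times are very large, so these are results on what can be computed and not practical algorithms.

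The main new step concerns the logarithmic costs. In a large block that is nearly empty or nearly full, an exceptional entry costs essentially a term depending on its row role plus a term depending on its column role. The similarity clustering leaves a large set of nodes undecided between two roles only if those roles relate in the same way to every large role. Together, these facts make the large costs cancel from the interaction between nodes, and what remains is controlled by a matrix of bounded rank. The other tools are known. They are the seeding of \cite{AV}, the randomized low-rank approximation of \cite{HMT}, the use of low-rank decompositions for cut problems \cite{FK,FKKV,OT}, and dynamic programming with rounded states as in \cite{PY00}.

\section{Role Extraction as an Optimization Problem}

In this section, we define the three cost functions and the form of approximate solution that our algorithms return.

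\subsection{Assignments and Cost Functions}

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a directed graph with $n\ge3$ nodes and $m\ge1$ edges, and let $q\ge2$. An \emph{assignment} is a map $\sigma:[n]\to[q]$, where $[n]=\{1,\dots,n\}$. Its roles $V_a=\sigma^{-1}(a)$ have sizes $n_a$ and may be empty, and $Z\in\{0,1\}^{n\times q}$ is their indicator matrix. Quantities belonging to a second assignment $\sigma'$ carry a prime. Logarithms are natural.

The set $\Omega$ of observed pairs is either $[n]^2$, as in \cite{MGHV}, or the set of pairs $(u,v)$ with $u\ne v$. In the second case the graph has no loops. All results hold for both conventions. Let $N_{ab}$ be the number of observed pairs in $V_a\times V_b$, let $e_{ab}$ be the number of edges among them, and put $k_{ab}=\min\{e_{ab},N_{ab}-e_{ab}\}$. The \emph{role matrix} $B$ of $\sigma$ has $B_{ab}=1$ if $e_{ab}>N_{ab}/2$ and $B_{ab}=0$ otherwise. The number of observed entries in which $A$ differs from the ideal graph $ZBZ^T$ is
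\begin{equation}
\Qid(\sigma)=\sum_{a,b}k_{ab}.
\end{equation}
For $\Omega=[n]^2$ this is the cost $\|A-ZBZ^T\|_F^2$ of \cite{MGHV}.

In the stochastic block model, the observed entries are independent Bernoulli variables with means $P_{\sigma(u)\sigma(v)}$. The negative log-likelihood, minimized over $P\in[0,1]^{q\times q}$, is
\begin{equation}
\Qsb(\sigma)=\sum_{a,b}N_{ab}\,h(e_{ab}/N_{ab}),\qquad h(p)=-p\log p-(1-p)\log(1-p),
\end{equation}
where blocks with $N_{ab}=0$ contribute zero. Since $h(p)\ge\min\{p,1-p\}$, we have $\Qsb\ge\Qid$, and every nonzero value of either cost is at least $1$. Entropy is at most cross-entropy, and comparison with the probability $e^{-w}/(1+e^{-w})$ gives
\begin{equation}\label{eq:h}
h(p)\le pw+e^{-w}\qquad(p\in[0,1],\ w\in\mathbb R).
\end{equation}

In the degree-corrected model, all $n^2$ entries are independent Poisson variables with means $x_uy_vP_{\sigma(u)\sigma(v)}$, where $x,y,P$ are nonnegative. Let $d_u^+$ and $d_u^-$ be the out-degree and in-degree of $u$. The fitted mean for $(u,v)\in V_a\times V_b$ is $d_u^+d_v^-e_{ab}/(e_{a+}e_{+b})$, where a subscript $+$ denotes summation \cite{KN,ZYM}. Let $(U,W)$ be a uniformly random edge. The minimized negative log-likelihood is then
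\begin{equation}\label{eq:dc}
\Qdc(\sigma)=m\big(1+J-I(\sigma)\big),\qquad J=\mathbb E\log\frac{m}{d_U^+d_W^-},\qquad
I(\sigma)=\sum_{a,b}\frac{e_{ab}}m\log\frac{m\,e_{ab}}{e_{a+}e_{+b}}.
\end{equation}
Here $J$ is the mutual information of $U$ and $W$, and $I(\sigma)$ is that of $\sigma(U)$ and $\sigma(W)$. Hence $0\le I(\sigma)\le\min\{J,\log q\}$ and $\Qdc\ge m$.

For a simple undirected graph, $\Qdc$ and the loop-free version of $\Qsb$ are twice the negative log-likelihoods of the undirected models. Our algorithms therefore apply to those models too.

\subsection{Approximate Solutions}

\begin{definition}
Let $0<\eps<1$. A list of assignments is an \textbf{$\eps$-cover} for a cost $Q$ if, for every assignment $\sigma$, it contains an assignment $\sigma'$ with
\[
Q(\sigma')\le(1+\eps)Q(\sigma)\qquad\text{and}\qquad|n_a'-n_a|\le\eps n_a\quad\text{for all }a\in[q].
\]
\end{definition}

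The best member of an $\eps$-cover is within a factor $1+\eps$ of the optimum. Our running times include the evaluation of $Q$ on the whole list. We count real arithmetic operations, and we treat logarithms, square roots, rounding and uniform or Gaussian samples as single operations. Before Section~\ref{sec:ratios}, all constants hidden by $O(\cdot)$ are absolute.

\section{Analysis of the Similarity Clustering}

In this section, we compare a clustering of the similarity matrix with an arbitrary assignment. Only the first iterate of the neighborhood pattern similarity is needed.

\subsection{The Indirect Stage}

If $\Omega=[n]^2$, put $\hat A=A$. Otherwise we first fill in the diagonal. Call two distinct nodes \emph{adjacent twins} if they have equal rows and equal columns in $A+I_n$. Obtain $\hat A$ from $A$ by setting $\hat A_{uu}=1$ exactly when $u$ has an adjacent twin. These nodes are found by sorting the adjacency lists.

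Let $x_u\in\{0,1\}^{2n}$ be row $u$ of $[\hat A\ \hat A^T]$. The Gram matrix of these rows is the similarity matrix $S=\hat A\hat A^T+\hat A^T\hat A$, so that
\[
d(x_u,x_v):=\|x_u-x_v\|_2^2=S_{uu}+S_{vv}-2S_{uv}.
\]
On binary vectors $d$ is the Hamming distance, and it satisfies the triangle inequality.

Apply the $k$-means++ seeding with $q$ centers to the points $x_u$. In time $O(q(n+m))$ it returns centers $z_1,\dots,z_q$ among these points and a nearest-center map $\tau:[n]\to[q]$. Its expected cost is at most $8(\log q+2)$ times the optimal $q$-means cost $D_*$ \cite{AV}. Thus, with probability at least $5/6$,
\begin{equation}\label{eq:km}
D:=\sum_ud(x_u,z_{\tau(u)})\le48(\log q+2)D_*.
\end{equation}
We call the sets $\tau^{-1}(i)$ \emph{clusters}. Let $B^0_{ij}\in\{0,1\}$ be a majority value of $\hat A$ on $\tau^{-1}(i)\times\tau^{-1}(j)$, and define the residual matrix $\Delta$ by
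\[
\Delta_{uv}=\hat A_{uv}-B^0_{\tau(u)\tau(v)}.
\]

\begin{remark}
Clustering alone can miss the best likelihood by a factor of order $\log n$. Take $q=2$ and $\Omega=[n]^2$. Let the graph consist of two cliques with loops, of sizes $2k$ and $k$, and $n-3k\ge2k$ isolated nodes. Merging the small clique with the isolated nodes has $2$-means cost below $2k^2$, while the other two mergers cost at least $4k^2$. The first merger has $\Qsb\ge2k^2\log((n-2k)/k)$, whereas merging the two cliques gives $\Qsb\le9k^2\log2$. \hfill$\Box$
\end{remark}

\subsection{Roles That Share a Cluster}

An assignment $\sigma$ divides the clusters into \emph{cells} $V_{ia}=\tau^{-1}(i)\cap V_a$, of sizes $n_{ia}$. Throughout the paper, $C=700q^2$.

\begin{theorem}\label{th:rigid}
Assume \eqref{eq:km}. Let $\sigma$ be any assignment, let $B$ be its role matrix, and let $T\ge\max\{\Qid(\sigma),1\}$. Then $\|\Delta\|_F^2\le CT$. Moreover, for all roles $a,b,\bar b$ and every cluster $j$,
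\begin{equation}\label{eq:rigid}
n_a\min\{n_{jb},n_{j\bar b}\}>CT\quad\Longrightarrow\quad B_{ab}=B_{a\bar b}\ \text{ and }\ B_{ba}=B_{\bar ba}.
\end{equation}
\end{theorem}

\begin{proof}
Put $X=ZBZ^T$. We first show that $\|\hat A-X\|_F^2\le3\Qid(\sigma)+q$. Only the loop-free convention needs an argument. Call a node clean if its row and column in $A$ agree with $X$ off the diagonal. At most $2\Qid(\sigma)$ nodes are not clean, and at most $q$ nodes are the only clean node of their role. Let $u\ne v$ be clean nodes of role $a$. If $B_{aa}=1$, they are adjacent twins, so $\hat A_{uu}=1$. If $B_{aa}=0$, then $A_{uv}=A_{vu}=0$. An adjacent twin $w$ of $u$ would satisfy $A_{uw}=1$, hence $w\neq v$ and $A_{vw}=1$, and hence $A_{vu}=1$, a contradiction. So $\hat A_{uu}=X_{uu}$ in both cases, and the bound follows.

For a nonempty role $a$, let $\pi_a$ be the common row of $[X\ X^T]$ at its nodes. Then
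\[
D_*\le\sum_ud(x_u,\pi_{\sigma(u)})=2\|\hat A-X\|_F^2\le5qT.
\]
Since $\log q+2\le1.35q$, we get $D\le324q^2T$.

Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each cluster. The inequality $\min\{p,1-p\}\le2p(1-p)$ and the orthogonal decomposition $\hat A-\Pi\hat A\Pi=(I_n-\Pi)\hat A+\Pi\hat A(I_n-\Pi)$ give
\[
\|\Delta\|_F^2\le2\|\hat A-\Pi\hat A\Pi\|_F^2\le2\|(I_n-\Pi)[\hat A\ \hat A^T]\|_F^2\le2D\le CT.
\]
This is the usual comparison between co-clustering and $k$-means \cite{ADK,RGB}.

Finally, suppose that the conclusion of \eqref{eq:rigid} fails and that $\rho=\min\{n_{jb},n_{j\bar b}\}$ is positive. Then $b\ne\bar b$ and $d(\pi_b,\pi_{\bar b})\ge n_a$. Choose $\rho$ disjoint pairs $(v,\bar v)\in V_{jb}\times V_{j\bar b}$. For each of them,
\[
n_a\le d(\pi_b,x_v)+d(x_v,z_j)+d(z_j,x_{\bar v})+d(x_{\bar v},\pi_{\bar b}).
\]
Summing over the pairs gives $n_a\rho\le5qT+D\le CT$.
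\end{proof}

\section{Low-Rank Correction of the Clustering}

In this section, we expand a cost function around the clustering. The first-order term is a sum over nodes. We show that the second-order term, if it is not too large, is nearly determined by a bounded number of linear statistics.

\subsection{Two Algorithmic Tools}

Let $G\in\mathbb R^{n\times n}$ and let $r\ge4$ be even. Let $\Phi$ be an orthonormal basis for the range of $G$ applied to $r$ independent standard Gaussian vectors. Theorem 10.6 of \cite{HMT}, with target rank and oversampling both equal to $r/2$, implies $\mathbb E\|G-\Phi\Phi^TG\|_2\le9\|G\|_F/\sqrt r$. (If $r>n$, take $\Phi=I_n$.) Write $\varphi_t$ for the at most $r$ columns of $\Phi$, and put $\psi_t=G^T\varphi_t$. With probability at least $5/6$,
\begin{equation}\label{eq:lr}
\Big\|G-\sum_t\varphi_t\psi_t^T\Big\|_2\le\frac{54\|G\|_F}{\sqrt r},\qquad\|\varphi_t\|_2=1,\qquad\sum_t\|\psi_t\|_2\le\sqrt r\,\|G\|_F.
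\end{equation}
This takes $2r$ products with $G$ or $G^T$ and $O(nr^2)$ further operations. For the matrices used below, a product costs $O(n+m+q^2)$.

The second tool is a standard type of dynamic program, whose proof we give in Appendix~A. For $g\in\mathbb R^n$ and a set $V$ of nodes, write $g(V)=\sum_{u\in V}g(u)$.

\begin{theorem}\label{th:dp}
Let $g_1,\dots,g_s\in\mathbb R^n$, let $c:[n]\times[q]\to\mathbb R$, and let $0<\eta\le1/2$. In time $n(\eta^{-1}\log n)^{O(qs)}$ one can compute a list of $(\eta^{-1}\log n)^{O(qs)}$ assignments with the following property. For every assignment $\sigma$, the list contains $\sigma'$ such that $\sum_uc(u,\sigma'(u))\le\sum_uc(u,\sigma(u))$ and
\[
|g_t(V_a')-g_t(V_a)|\le\eta\Big(\sum_{u\in V_a}|g_t(u)|+\|g_t\|_\infty\Big)\qquad\text{for all }t\text{ and }a.
\]
\end{theorem}

\subsection{Expansion Around the Clustering}

A \emph{loss table} $\ell$ consists of real numbers $\ell_{ab}(y)$ for $a,b\in[q]$ and $y\in\{0,1\}$. It defines the cost
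\[
L(\sigma)=\sum_{(u,v)\in\Omega}\ell_{\sigma(u)\sigma(v)}(A_{uv}).
\]
Let $\kappa:[q]\to[q]$ give a role to each cluster. For two cell indices $\alpha=(i,a)$ and $\beta=(j,b)$, define the mixed difference
\begin{equation}\label{eq:F}
F_{\alpha\beta}(y)=\ell_{ab}(y)-\ell_{\kappa(i)b}(y)-\ell_{a\kappa(j)}(y)+\ell_{\kappa(i)\kappa(j)}(y).
\end{equation}
The \emph{plurality map} of $\sigma$ is the map $\kappa$ for which $\kappa(i)$ is the first role $a$ maximizing $n_{ia}$.

\begin{definition}
A loss table is \textbf{$M$-tame} at $(\sigma,T)$ if, with $\kappa$ the plurality map of $\sigma$,
\[
n_\alpha n_\beta\max\{|F_{\alpha\beta}(y)|,\ F_{\alpha\beta}(y)^2\}\le MT\qquad\text{for all }\alpha,\beta\text{ and }y.
\]
\end{definition}

\begin{theorem}\label{th:core}
Let $M\ge1$ and $0<\delta<1$. Let $r$ be the least even integer above $c_0q^{10}M/\delta^2$, where $c_0$ is a sufficiently large absolute constant. Assume \eqref{eq:km}, and assume \eqref{eq:lr} for $G=\Delta$. Given a loss table, one can compute in time $(n+m)(r\log n)^{O(q^2r)}$ a list of $(r\log n)^{O(q^2r)}$ assignments with the following property. Whenever $T\ge\max\{\Qid(\sigma),1\}$ and the table is $M$-tame at $(\sigma,T)$, the list contains $\sigma'$ with
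\[
L(\sigma')\le L(\sigma)+\delta T\qquad\text{and}\qquad|n_a'-n_a|\le\delta n_a\quad\text{for all }a.
\]
\end{theorem}

\begin{proof}
For each of the $q^q$ maps $\kappa$, put
\[
c(u,a)=\sum_v\Big(\ell_{a,\kappa(\tau(v))}(\hat A_{uv})+\ell_{\kappa(\tau(v)),a}(\hat A_{vu})\Big),
\]
and subtract $\ell_{aa}(\hat A_{uu})$ if the diagonal is not observed. These numbers are obtained from the numbers of parents and children of $u$ in each cluster. Sum \eqref{eq:F} over all pairs of nodes, with $y=\hat A_{uv}$, and use that every function on $\{0,1\}$ is affine. For every assignment this gives
\begin{equation}\label{eq:expand}
L(\sigma)=L_0+\sum_uc(u,\sigma(u))+\sum_{\alpha,\beta}\Big(F_{\alpha\beta}(B^0_{ij})\,n_\alpha n_\beta+\big(F_{\alpha\beta}(1)-F_{\alpha\beta}(0)\big)\one_\alpha^T\Delta\one_\beta\Big).
\end{equation}
Here $\one_\alpha$ is the indicator of the cell $V_\alpha$, and $L_0$ does not depend on the assignment.

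Apply Theorem~\ref{th:dp} with this $c$, with $\eta=1/r$, and with the at most $q(2r+1)$ vectors obtained by restricting $\one$, $\varphi_t$ and $\psi_t$ to single clusters. Return the union of the lists over all $\kappa$.

Now let $\kappa$ be the plurality map of $\sigma$, and let $\sigma'$ be the assignment that Theorem~\ref{th:dp} provides for $\sigma$. An empty cell of $\sigma$ is empty for $\sigma'$ too, since $n'_\alpha\le\eta<1$. For every other cell, and for $g=\varphi_t$ or $g=\psi_t$,
\[
|n_\alpha'-n_\alpha|\le\frac2r\,n_\alpha,\qquad|g(V'_\alpha)-g(V_\alpha)|\le\frac2r\sqrt{n_\alpha}\,\|g\|_2.
\]
This proves the claim on the sizes. It also gives $n'_\alpha\le2n_\alpha$.

Fix two nonempty cells and put $x=n_\alpha n_\beta$. Then $|n'_\alpha n'_\beta-x|\le6x/r$ and
\[
|\varphi_t(V'_\alpha)\psi_t(V'_\beta)-\varphi_t(V_\alpha)\psi_t(V_\beta)|\le\frac{2(\sqrt2+1)}r\sqrt x\,\|\psi_t\|_2.
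\]
Sum over $t$, and bound the remainder in \eqref{eq:lr} separately for $\sigma$ and $\sigma'$. By Theorem~\ref{th:rigid},
\[
|\one_\alpha'^{\,T}\Delta\one'_\beta-\one_\alpha^T\Delta\one_\beta|\le(5+3\cdot54)\|\Delta\|_F\sqrt{x/r}\le167\sqrt{CTx/r}.
\]
By tameness, the term of \eqref{eq:expand} indexed by $(\alpha,\beta)$ changes by at most $(6M/r+334\sqrt{MC/r})\,T$. There are $q^4$ such terms, so their total change is at most $\delta T$ when $c_0$ is large. The sum over nodes in \eqref{eq:expand} does not increase.
\end{proof}

\subsection{The Nearest Ideal Graph}

\begin{corollary}\label{cor:id}
A randomized algorithm computes, with probability at least $2/3$, an $\eps$-cover for $\Qid$ in time $(n+m)(R\log n)^R$, where $R=q^{O(1)}\eps^{-2}$.
\end{corollary}

\begin{proof}
The events \eqref{eq:km} and \eqref{eq:lr} hold together with probability at least $2/3$. Apply Theorem~\ref{th:core}, with $M=4C$ and $\delta=\eps$, to the tables $\ell_{ab}(y)=|y-B_{ab}|$ for all $B\in\{0,1\}^{q\times q}$.

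Given $\sigma$, let $B$ be its role matrix, let $\kappa$ be its plurality map, and put $T=\max\{\Qid(\sigma),1\}$. Then $L(\sigma)=\Qid(\sigma)$ and $|F_{\alpha\beta}|\le2$. Suppose that $n_\alpha n_\beta>CT$. Both roles $a$ and $\kappa(i)$ have at least $n_\alpha$ nodes, and $n_{j\kappa(j)}\ge n_\beta$. So \eqref{eq:rigid} gives $B_{ab}=B_{a\kappa(j)}$ and $B_{\kappa(i)b}=B_{\kappa(i)\kappa(j)}$, and $F_{\alpha\beta}=0$. The table is therefore $4C$-tame, and we obtain $\Qid(\sigma')\le L(\sigma')\le\Qid(\sigma)+\eps T$. This is the required bound if $\Qid(\sigma)\ge1$. If $\Qid(\sigma)=0$, it forces $\Qid(\sigma')=0$.
\end{proof}

\section{Maximum Likelihood Role Extraction}

In this section, we treat the two likelihoods and then state the approximation ratios that follow.

\subsection{The Stochastic Block Model}

We replace the log-likelihood by a loss table in which the large entries have an exactly additive form. The entries of this table can still be of order $\log n$, but the table is $M$-tame with $M$ independent of $n$.

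\begin{theorem}\label{th:sb}
A randomized algorithm computes, with probability at least $2/3$, an $\eps$-cover for $\Qsb$ in time $(n+m)(R\log n)^R$, where $R=q^{O(1/\eps)}$.
\end{theorem}

\begin{proof}
Set
\[
\delta=\frac\eps{14},\qquad\theta=\frac\delta{q^2},\qquad\Lambda=8(8q^2)^{1/\delta},\qquad K=\lceil4\Lambda/\theta\rceil,\qquad M=196K^2.
\]
Note that $\Lambda\ge C$. Let $r$ be as in Theorem~\ref{th:core}, and assume \eqref{eq:km} and \eqref{eq:lr}.

\emph{Step 1: the table.} Fix an assignment $\sigma$ with role matrix $B$. Let $T$ be the least power of two that is at least $\max\{\Qsb(\sigma),1\}$. Let $\nu_a$ be the least power of two that is at least $\max\{n_a,1\}$. For all pairs of roles put
\[
w_{ab}=\log\frac{\nu_a\nu_b}{\theta T}.
\]
Call $(a,b)$ \emph{large} if $\nu_a\nu_b>\Lambda T$, and \emph{small} otherwise. Define
\[
\ell_{ab}(y)=\begin{cases}|y-B_{ab}|\,w_{ab}&\text{if $(a,b)$ is large,}\\[2pt]-y\log p_{ab}-(1-y)\log(1-p_{ab})&\text{if $(a,b)$ is small.}\end{cases}
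\]
Here $p_{ab}=(1+\lfloor(K-2)p\rfloor)/K$, where $p=e_{ab}/N_{ab}$, or $p=0$ if $N_{ab}=0$. Thus $1/K\le p_{ab}\le1-1/K$, and
\begin{equation}\label{eq:grid}
p_{ab}\ge(1-2/K)p,\qquad1-p_{ab}\ge(1-2/K)(1-p).
\end{equation}

The table is determined by $T$, the $\nu_a$, the matrix $B$ and the $p_{ab}$. There are at most $(O(\log n))^{q+1}(2K)^{q^2}$ choices for these data. The algorithm applies Theorem~\ref{th:core} to every choice and returns the union of the lists. Since $r=q^{O(1/\eps)}$, the running time is as stated.

\emph{Step 2: $L(\sigma)\le\Qsb(\sigma)+2\delta T$.} By \eqref{eq:grid}, the contribution of a small pair to $L(\sigma)$ exceeds its contribution to $\Qsb(\sigma)$ by at most
\[
-N_{ab}\log(1-2/K)\le4\Lambda T/K\le\theta T.
\]
These excesses add up to at most $\delta T$.

A large pair with $k_{ab}=0$ contributes nothing to either cost. For any other large pair we have $N_{ab}\ge n_an_b/2\ge\nu_a\nu_b/8$ and $k_{ab}\le T$. Hence
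\[
N_{ab}\,h(k_{ab}/N_{ab})\ge k_{ab}\log\frac{N_{ab}}{k_{ab}}\ge k_{ab}\log\frac\Lambda8=\frac{k_{ab}\log(8q^2)}\delta.
\]
The sum of $k_{ab}$ over the large pairs is therefore at most $\delta T/\log(8q^2)$. In particular $k_{ab}\le\delta T$. The excess of such a pair is at most
\[
k_{ab}w_{ab}-k_{ab}\log\frac{N_{ab}}{k_{ab}}\le k_{ab}\log\frac{8k_{ab}}{\theta T}\le k_{ab}\log(8q^2).
\]
These excesses also add up to at most $\delta T$.

\emph{Step 3: $\Qsb(\sigma')\le L(\sigma')+4\delta T$ whenever all $n'_a\le2\nu_a$.} For a small pair, entropy is at most cross-entropy. For a large pair, apply \eqref{eq:h} with $w=w_{ab}$ and with $p$ the fraction of observed entries in $V_a'\times V_b'$ that differ from $B_{ab}$. The error is $N'_{ab}e^{-w_{ab}}\le4\theta T$, and there are at most $q^2$ pairs.

\emph{Step 4: the table is $M$-tame at $(\sigma,T)$.} Fix $y$ and two nonempty cells $\alpha=(i,a)$ and $\beta=(j,b)$. Let $\kappa$ be the plurality map, and put $\bar a=\kappa(i)$, $\bar b=\kappa(j)$ and $x=n_\alpha n_\beta$. In this step $c$ ranges over $\{a,\bar a\}$ and $d$ ranges over $\{b,\bar b\}$, so that $n_c\ge n_\alpha$ and $n_d\ge n_\beta$. Write $s_{cd}=|y-B_{cd}|$. By \eqref{eq:rigid},
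\begin{equation}\label{eq:signs}
s_{cb}\ne s_{c\bar b}\ \Longrightarrow\ n_cn_\beta\le CT,\qquad\qquad s_{ad}\ne s_{\bar ad}\ \Longrightarrow\ n_dn_\alpha\le CT.
\end{equation}

Suppose first that $x>\Lambda T$. Then all the pairs $(c,d)$ are large, and $s_{cd}$ is constant by \eqref{eq:signs}. Since $w_{cd}$ is a function of $c$ plus a function of $d$, we get $F_{\alpha\beta}(y)=0$.

Suppose now that $x\le\Lambda T$, and put $\lambda=\log(K^2T/x)$. Then $\lambda\ge\log K\ge1$. Split
\[
w_{cd}=f_c+g_d+\gamma,\qquad f_c=\log\frac{\nu_c}{n_\alpha}\ge0,\qquad g_d=\log\frac{\nu_d}{n_\beta}\ge0,\qquad\gamma=\log\frac x{\theta T}.
\]
The mixed difference of $s_{cd}f_c$ is
\[
f_a(s_{ab}-s_{a\bar b})-f_{\bar a}(s_{\bar ab}-s_{\bar a\bar b}).
\]
If the factor multiplying $f_c$ is nonzero, then \eqref{eq:signs} and $\nu_c\le2n_c$ give $f_c\le\log(2CT/x)\le\lambda$. So this mixed difference has modulus at most $2\lambda$. The same bound holds for $s_{cd}g_d$ by symmetry, and for $s_{cd}\gamma$ because $|\gamma|\le\lambda$. The mixed difference of $s_{cd}w_{cd}$ thus has modulus at most $6\lambda$.

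The table agrees with $s_{cd}w_{cd}$ on large pairs. On a small pair, $x\le\nu_c\nu_d\le\Lambda T$ gives $|w_{cd}|\le\lambda$, and $0\le\ell_{cd}(y)\le\log K\le\lambda$. Each of the four terms of \eqref{eq:F} therefore differs from the corresponding $s_{cd}w_{cd}$ by at most $2\lambda$, and $|F_{\alpha\beta}(y)|\le14\lambda$. Finally,
\[
x(14\lambda)^2=196K^2T\lambda^2e^{-\lambda}\le MT.
\]

\emph{Step 5: conclusion.} Since $T\ge\max\{\Qid(\sigma),1\}$, Theorem~\ref{th:core} provides $\sigma'$ in the list with $L(\sigma')\le L(\sigma)+\delta T$ and $|n_a'-n_a|\le\delta n_a$. Steps 2 and 3 give
\[
\Qsb(\sigma')\le\Qsb(\sigma)+7\delta T=\Qsb(\sigma)+\eps T/2.
\]
If $\Qsb(\sigma)\ge1$, then $T\le2\Qsb(\sigma)$ and we are done. Otherwise $\Qsb(\sigma)=0$ and $T=1$, so $\Qsb(\sigma')<1$, which forces $\Qsb(\sigma')=0$.
\end{proof}

\subsection{The Degree-Corrected Model}

Here the clustering is not needed. We scale the adjacency matrix by the degrees, as is done for cut problems in \cite{FKKV,OT}, after setting aside the edges that make its Frobenius norm large. Such edges are costly in the likelihood, and this limits their number.

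\begin{theorem}\label{th:dc}
A randomized algorithm computes, with probability at least $2/3$, an $\eps$-cover for $\Qdc$ in time $(n+m)(R\log n)^R$, where $R=(q/\eps)^{O(\eps^{-1}\log q)}$.
\end{theorem}

\begin{proof}
Put $\delta=\eps/9$ and $\lambda=\log(q^2/\delta)$, and define $\Lambda$ by $\log\Lambda=(1+\log q)\lambda/\delta$. Call an edge $(u,v)$ \emph{light} if $d_u^+d_v^-<m/\Lambda$, and \emph{heavy} otherwise. Let $\omega$ be the fraction of light edges.

The variable $\iota=\log(m/(d_U^+d_W^-))$ has mean $J$. Its negative part has mean at most $\mathbb Ee^{-\iota}\le m^{-2}\sum_{u,v}d_u^+d_v^-=1$. Hence, for every $\sigma$,
\[
\omega\log\Lambda\le J+1=\Qdc(\sigma)/m+I(\sigma)\le(1+\log q)\,\Qdc(\sigma)/m,
\]
that is,
\begin{equation}\label{eq:light}
m\omega\lambda\le\delta\,\Qdc(\sigma).
\end{equation}

Let $G_{uv}=(d_u^+d_v^-)^{-1/2}$ on heavy edges, and $G_{uv}=0$ elsewhere. Then $\|G\|_F^2\le\Lambda$. Let $D_+$ and $D_-$ be the diagonal matrices of degrees. The number of heavy edges from $V_a$ to $V_b$ is $(D_+^{1/2}\one_{V_a})^TG(D_-^{1/2}\one_{V_b})$, and both vectors have norm at most $\sqrt m$.

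Compute \eqref{eq:lr} for $G$. Apply Theorem~\ref{th:dp} with $c=0$, with $\eta=1/r$, and with the vectors $\one$, $D_+^{1/2}\varphi_t$ and $D_-^{1/2}\psi_t$. The last two have $1$-norms at most $\sqrt m$ and $\sqrt m\|\psi_t\|_2$. In passing from $\sigma$ to the corresponding $\sigma'$, each count of heavy edges therefore changes by at most
\[
\frac{4m}r\sum_t\|\psi_t\|_2+2m\,\frac{54\|G\|_F}{\sqrt r}\le112\,m\sqrt{\Lambda/r}.
\]
Let $r$ be the least even integer above $(56q^2\lambda/\delta)^2\Lambda$. Then the distributions $(e_{ab}/m)$ and $(e'_{ab}/m)$ are at total variation distance at most $\xi=\omega+\delta/\lambda$, and so are their marginals.

Two distributions on at most $q^2$ points at distance $\xi_0\le\xi$ have entropies that differ by at most $\xi_0\log q^2+h(\xi_0)$. This is Fano's inequality applied to a maximal coupling. By \eqref{eq:h} with $w=\log(1/\delta)$, the difference is at most $\xi\lambda+\delta$. Mutual information is a signed sum of three entropies, so \eqref{eq:dc} and \eqref{eq:light} give
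\[
|\Qdc(\sigma')-\Qdc(\sigma)|\le3m(\omega\lambda+2\delta)\le9\delta\,\Qdc(\sigma).
\]
The vector $\one$ gives $|n_a'-n_a|\le2n_a/r\le\eps n_a$, as in Theorem~\ref{th:core}. The running time follows from the value of $r$.
\end{proof}

\subsection{Approximation Ratios and the Number of Roles}\label{sec:ratios}

From now on $q$ is fixed, and implied constants may depend on it.

\begin{corollary}\label{cor:ratio}
In time $(n+m)n^{o(1)}$ and with probability at least $2/3$, the costs $\Qid$, $\Qsb$ and $\Qdc$ can be minimized within the respective factors
\[
1+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big),\qquad1+O\Big(\frac1{\log\log n}\Big),\qquad1+O\Big(\frac{\log\log\log n}{\log\log n}\Big).
\]
\end{corollary}

\begin{proof}
Take for $\eps$ a sufficiently large constant multiple of the stated rate. In each case $R=O(\log n/(\log\log n)^2)$, and so $(R\log n)^R=n^{o(1)}$.
\end{proof}

A cover also allows the number of roles to be chosen by a penalty, as in the integrated classification likelihood of \cite{DPR}.

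\begin{corollary}
Let $Q$ be one of the three costs, and let $f$ be any nonnegative function of the number of nonempty roles. Every $\eps$-cover for $Q$ contains an assignment that minimizes $Q+\sum_an_a\log(n/n_a)+f$ within a factor $1+\eps$ over all assignments with at most $q$ roles.
\end{corollary}

\begin{proof}
The assignments $\sigma$ and $\sigma'$ in the definition of a cover have the same nonempty roles. With $n=\sum_an_a$, the function $\sum_an_a\log(n/n_a)$ is homogeneous of degree one and nondecreasing in each $n_a$. So it grows by a factor of at most $1+\eps$.
\end{proof}

\section{Lower Bounds from Block Cycles}

In this section, we show that the two likelihood ratios of Corollary~\ref{cor:ratio} have the best possible order. We assume the randomized exponential time hypothesis \cite{IP}: for some $c>0$, no randomized algorithm with bounded error decides 3-SAT on $N$ variables in time $O(2^{cN})$.

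\subsection{A Block Cycle with a Small Additional Component}

We use the following known consequence of the PCP theorem; see \cite{PY91,ALMSS} for $q=2$ and \cite{JKK} for $q\ge3$. There are constants $0\le\chi_0<\chi_1$ and a polynomial time map from 3-SAT formulas to multigraphs of bounded degree with the following property. If the formula is satisfiable, some $q$-coloring leaves at most a fraction $\chi_0$ of the edges monochromatic. Otherwise every $q$-coloring leaves at least a fraction $\chi_1$ monochromatic.

Identify the roles with the integers modulo $q$. Call a directed edge $(u,v)$ \emph{violated} if $\sigma(v)\ne\sigma(u)+1$. Replace each edge $\{u,v\}$ of the multigraph by $q-1$ internally disjoint directed paths from $u$ to $v$, of lengths $q+1,\dots,2q-1$. Given the roles of $u$ and $v$, the least number of violated edges on these paths is $q-2$ if the roles differ and $q-1$ if they agree.

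Delete isolated nodes, and take disjoint copies if necessary. A formula on $N$ variables then gives a loop-free directed graph $H$ of bounded degree with $N\le m_H\le N^{O(1)}$ edges. For constants $0\le\gamma_0<\gamma_1\le1$, the least fraction of violated edges of $H$ is at most $\gamma_0$ if the formula is satisfiable, and at least $\gamma_1$ otherwise.

Let $A_H$ be the adjacency matrix of $H$, and let $B_q$ be that of the directed $q$-cycle. Let $A_0$ be a symmetric $\{0,1\}$-matrix of order $t$ with row sums $d\ge1$, whose eigenvalues on $\one^\perp$ have modulus at most $0.95d$. For $s\ge1$ define
\begin{equation}\label{eq:gadget}
A=\Diag\{B_q\otimes A_0,\ A_H\}\otimes\one_s\one_s^T,\qquad\mu=\frac{m_H}{qdt+m_H}.
\end{equation}
Thus every node is replaced by $s$ copies, the graph has no loops, and a fraction $\mu$ of its edges comes from $H$.

\begin{theorem}\label{th:gap}
There is $\mu_0>0$ such that, for $\mu\le\mu_0$ and uniformly in the formula, $A_0$ and $s$, the graph \eqref{eq:gadget} satisfies
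\begin{align*}
\max_\sigma I(\sigma)&\ge\log q-\gamma_0\,\mu\log(1/\mu)-O(\mu)&&\text{if the formula is satisfiable,}\\
\max_\sigma I(\sigma)&\le\log q-\gamma_1\,\mu\log(1/\mu)+O(\mu)&&\text{otherwise.}
\end{align*}
\end{theorem}

\begin{proof}
Let $X$ and $Y$ be the roles of the tail and head of a random edge. Write $\mathcal H$ for entropy, so that $I(\sigma)=\mathcal H(Y)-\mathcal H(Y\mid X)$. Put $\zeta=\Pr(Y\ne X+1)$.

If the formula is satisfiable, use the natural roles on the block cycle and an optimal assignment on $H$. Concavity gives $\mathcal H(Y)\ge(1-\mu)\log q$. Since $\zeta\le\gamma_0\mu$, Fano's inequality and \eqref{eq:h} give
\[
\mathcal H(Y\mid X)\le h(\zeta)+\zeta\log q\le\gamma_0\mu\log(1/\mu)+O(\mu).
\]

Now let the formula be unsatisfiable, and let $\sigma$ be arbitrary. The normalized adjacency matrix $B_q\otimes A_0\otimes\one_s\one_s^T/(ds)$ of the block cycle is normal and doubly stochastic. Its eigenvalues on $\one^\perp$ have real part at most $1-c_1$, where $c_1=1-\max\{0.95,\cos(2\pi/q)\}>0$. Consequently the law of $(X,Y)$, conditioned on the edge lying in the block cycle, belongs to the compact set $\mathcal K$ of laws that satisfy
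\[
\Pr(X\in\mathcal S,\ Y\notin\mathcal S)\ge c_1\Pr(X\in\mathcal S)\Pr(X\notin\mathcal S)\qquad\text{for every set $\mathcal S$ of roles}.
\]
The unconditioned law is within total variation distance $\mu$ of $\mathcal K$.

A law has mutual information $\log q$ only if $X$ is uniform and $Y$ is the image of $X$ under a permutation. Such a law lies in $\mathcal K$ only if the permutation is a $q$-cycle. By compactness and continuity there are therefore $\mu_0,c_2>0$, depending only on $q$, with the following property. If $\mu\le\mu_0$, then either $I(\sigma)\le\log q-c_2$, or the roles can be renamed so that
\[
\Pr(X=a)\ge\frac1{2q}\quad\text{for all }a,\qquad\zeta\le\frac1{6q}.
\]
The first alternative gives the claim once $\mu_0$ is small enough.

In the second alternative, choose one copy of each node of $H$ independently and uniformly. This gives an assignment of $H$, which violates at least a fraction $\gamma_1$ of its edges. Taking expectations shows that $\zeta\ge\gamma_1\mu$. Moreover, $\Pr(Y=b\mid X=a)\le2q\zeta$ whenever $b\ne a+1$. Hence
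\[
\mathcal H(Y\mid X)\ge\zeta\log\frac1{2q\zeta}\ge\gamma_1\mu\log\frac1{2q\gamma_1\mu},
\]
because the middle expression increases on $(0,1/(6q)]$. Since $\mathcal H(Y)\le\log q$, the claim follows.
\end{proof}

\subsection{The Approximation Thresholds}

\begin{theorem}\label{th:hard}
Assume the randomized exponential time hypothesis, and fix $q\ge2$. There is $c>0$ such that no randomized polynomial time algorithm, with success probability at least $2/3$ on all sufficiently large directed graphs, minimizes
\begin{enumerate}
\item[(i)] $\Qsb$ within a factor $1+c/\log\log n$, or
\item[(ii)] $\Qdc$ within a factor $1+c\log\log\log n/\log\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $s=2^{\lceil\sqrt N\rceil}$ in \eqref{eq:gadget}. In both parts $t$ will be polynomial in $N$. So $\log\log n=\Theta(\log N)$, and time polynomial in $n$ is $2^{O(\sqrt N)}$. It suffices to show that the stated accuracy decides the formula.

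(i) Let $A_0$ be the adjacency matrix of a cubic graph whose nontrivial eigenvalues have modulus at most $2.85$. Since $2.85>2\sqrt2$, such graphs can be constructed in polynomial time for every large even order $t$ \cite{Alon}. Choose $t=\Theta(m_H)$ so that $\mu_1/2\le\mu\le\mu_1$, where $\mu_1\le\mu_0$ is a small constant fixed below.

All degrees are $O(s)$, so $e_{ab}^2=O(s^2n_an_b)$. We have $0\le p\log(1/p)+p-h(p)\le p^2$. In the loop-free convention, replacing $N_{aa}$ by $n_a^2$ changes $e_{aa}\log N_{aa}$ by $O(s)$. As $m\ge s^2m_H$, every assignment satisfies
\begin{align*}
\frac{\Qsb(\sigma)}m&=1+\sum_{a,b}\frac{e_{ab}}m\log\frac{n_an_b}{e_{ab}}+O(1/m_H)\\
&=1+\log\frac{n^2}m-I(\sigma)-\mathcal D_+-\mathcal D_-+O(1/m_H).
\end{align*}
Here $\mathcal D_+$ and $\mathcal D_-$ are the relative entropies of $(e_{a+}/m)_a$ and $(e_{+a}/m)_a$ with respect to $(n_a/n)_a$.

Since $H$ has at most $2m_H$ nodes, $sn/m\le1/3+2\mu$. The ratio $d_u^\pm n/m$ is thus at most $1+6\mu$ on the block cycle, and it is bounded on the remaining nodes. The log-sum inequality gives
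\[
0\le\mathcal D_\pm\le\sum_u\frac{d_u^\pm}m\log\frac{d_u^\pm n}m=O(\mu),
\]
with a constant independent of $\mu_1$.

By Theorem~\ref{th:gap}, the upper bound on $\min\Qsb/m$ for a satisfiable formula and the lower bound for an unsatisfiable one differ by at least
\[
(\gamma_1-\gamma_0)\mu\log(1/\mu)-O(\mu)-O(1/m_H).
\]
This is at least a positive constant when $\mu_1$ is small and $N$ is large. Both bounds are computable from $n$, $m$, $\mu$ and $m_H$, and they are $O(\log N)$ because $n^2/m=\Theta(m_H)$. Their ratio is $1+\Omega(1/\log N)$. For small $c$, the cost of the returned assignment therefore decides the formula.

(ii) Let $A_0=\one_t\one_t^T$ with $t=\lceil\sqrt{m_H\log m_H}\rceil$. Then $\mu=\Theta(1/\log N)$. Put $m_0=qt^2+m_H$. The quantity $J$ does not depend on $s$, and
\[
J\le\log(m_0/t^2)+\mu\log m_0=O(1).
\]
So $\Qdc/m=O(1)$ for every assignment. By \eqref{eq:dc} and Theorem~\ref{th:gap}, the bounds on $\min\Qdc/m$ in the two cases are computable and differ by
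\[
\Omega\big(\mu\log(1/\mu)\big)=\Omega(\log\log N/\log N).
\]
Again the stated accuracy decides the formula when $c$ is small.
\end{proof}

\begin{remark}
Under the same hypothesis, no approximation scheme for $\Qsb$ runs in time $2^{2^{o(1/\eps)}}n^{O(1)}$, since it would run in polynomial time for $\eps=c/\log\log n$. The doubly exponential dependence on $1/\eps$ in Theorem~\ref{th:sb} is thus necessary. \hfill$\Box$
\end{remark}

\begin{remark}
Our guarantees are relative to the whole negative log-likelihood. On a graph of bounded degree without isolated nodes, every assignment has $\Qsb=m(\log n+O(1))$, so the ratio says little there. This limitation cannot be removed in the worst case. The proof of part (i) with $s=1$ shows that, for some $c>0$, it is NP-hard to minimize $\Qsb$ within an additive error $cm$ on such graphs. \hfill$\Box$
\end{remark}

\section{Conclusion and Future Work}

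For a fixed number of roles, the direct role extraction problem on unweighted graphs has a randomized near-linear time approximation scheme under each of three standard costs. For the distance to an ideal graph and for the stochastic block model, the scheme starts from the indirect approach. A clustering by neighborhood pattern similarity need not fit well, but it reduces the remaining problem to a sum over nodes and an interaction of bounded rank. For the two likelihoods, the accuracy reached in almost linear time has the best order possible in polynomial time, under the randomized exponential time hypothesis.

Several questions remain open. Theorem~\ref{th:sb} gives an error of order $\log q/\log\log n$, and our lower bound does not determine the dependence on $q$. We have not treated weighted edges, or the marginal likelihood in which the assignments are summed out. It would also be useful to know whether the expansion \eqref{eq:expand}, with a small rank and a heuristic search in place of the enumeration, improves indirect methods in practice.

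\section*{Appendix A}

We prove Theorem~\ref{th:dp}. Discard any zero vector $g_t$, and scale the others so that $\|g_t\|_\infty=1$. Set to zero all entries of modulus below $\eta/(2n)$. This changes each sum $g_t(V)$ by at most $\eta/2$. Split each resulting vector into its positive and negative parts.

An assignment of any subset of the nodes now has at most $2qs$ \emph{statistics}, namely the sums of these nonnegative vectors over its roles. Each statistic is zero or lies in $[\eta/(2n),n]$. Put $\eta'=\eta/(2\lceil\log_2n\rceil)$. The \emph{type} of the assignment records, for each statistic $z$, either that $z=0$ or the integer $\lfloor(\log z)/\eta'\rfloor$. The number of types is at most
\[
\Big(3+\frac{\log(2n^2/\eta)}{\eta'}\Big)^{2qs}=(\eta^{-1}\log n)^{O(qs)}.
\]

Place the nodes at the leaves of a binary tree of height $\lceil\log_2n\rceil$. At a leaf, keep all $q$ assignments of its node. At an internal vertex, form all unions of an assignment kept at one child with an assignment kept at the other. Among the unions of each type, keep one of least cost $\sum_uc(u,\sigma(u))$. Each kept assignment is stored as its statistics, its cost and two pointers. The output is the list kept at the root, and the time bound follows.

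Consider a vertex of height $k$ and any assignment of the nodes below it. We claim that some kept assignment has no larger cost and has each statistic within a factor $e^{\pm k\eta'}$ of the given one. This is clear at a leaf. At an internal vertex, take the union of the two assignments provided at the children. Costs and statistics are additive, and the statistics are nonnegative, so the union satisfies the claim with $k-1$ in place of $k$. Passing to the kept assignment of the same type does not increase the cost, and it changes each statistic by a factor of at most $e^{\eta'}$. This proves the claim.

At the root the factor is at most $e^{\eta/2}\le1+\eta$. Recombining the positive and negative parts, and restoring the small entries for both $\sigma$ and $\sigma'$, gives
\[
|g_t(V_a')-g_t(V_a)|\le\eta\sum_{u\in V_a}|g_t(u)|+\eta.
\]
Undoing the scaling completes the proof. \hfill$\Box$

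\end{document}
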